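# Identifying Wide Models with Logarithmically Many Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many experiments are needed before their sets of optimal hypotheses intersect in a single hypothesis. For two-layer ReLU networks with $k$ neurons on $\mathbb R^l$, and experiments that each explore a subspace of dimension $2\le r<l$, the answer is $\Theta\big(\frac lr\log(2k)\big)$. One random design identifies all such networks at once, with no assumption on their weights. This follows from a general theorem. If a model is a sum of $k$ units from a $p$-dimensional algebraic family, and experiments distinguish units through a rational function, then $O(p\log(2k))$ generic experiments suffice. The constant depends on neither the degree nor the ambient dimension, whereas dimension counting gives a bound linear in $k$. Further examples include sparse networks, networks of unbounded width, kernel expansions and Gaussian mixtures.

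## 1 Introduction

A single experiment often leaves many hypotheses with the same expected loss. Guo, Honorio and Morgan (2018) showed that, when several experiments share an optimal hypothesis, their combined loss is minimized on the intersection of their optimal sets. They illustrated this with linear predictors and inputs $x=A_j\zeta$ confined to random subspaces. In that case, the intersection is a single point once the subspaces span $\mathbb R^l$. Their other examples, two-layer networks and kernel expansions, are not determined by their values on a spanning set. It is then natural to ask how the number of experiments must grow with the width of the model.

Two lines of work bear on this question. The first is dimension counting (Sontag, 2002; Amir et al., 2023; Grohs and Trödler, 2026). It requires a number of generic measurements proportional to the number of parameters, and so gives a bound linear in the width. The second is the reconstruction of $k$ points from linear projections (Rényi, 1952; Heppes, 1956; Tanguy et al., 2023; Dym et al., 2025; Lester and Sørensen, 2026). The closest result is that of Matoušek, Přívětivý and Škovroň (2008), who showed that $m$ generic directions in the plane determine every set of $2^{\Omega(m/\log m)}$ points.

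The second line of work concerns linear maps, while an experiment usually sees a unit through a nonlinear map. For instance, a ReLU neuron is seen along a line through the position of its kink, which is a ratio of linear forms. Moreover, the units may lie in a set of much smaller dimension than the space around it.

Here we prove a logarithmic bound for every rational map and every algebraic family of units, with the optimal order in both the number of units and their intrinsic dimension. From Matoušek et al. we take the idea of specializing many generic directions to a few fixed ones. We specialize one experiment at a time, pass to leading terms of Puiseux series as in tropical geometry, and pay for that experiment's coincidences with a decrease in entropy.

## 2 Preliminaries

All logarithms are in base 2.

**Experiments.** Experiment $j$ has a matrix $A_j\in\mathbb R^{l\times r_j}$. We call $r_j$ its rank, and write $R=\sum_{j=1}^m r_j$ for the total rank. A sample is $x=A_j\zeta$ and $y=g^*(x)+\epsilon$, where $\zeta$ is standard Gaussian and $\epsilon$ is independent noise with zero mean and finite variance. For the squared loss and the classes $\mathcal G\ni g^*$ considered below, the optimal sets are

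$$\mathcal H_j^*=\{g\in\mathcal G: g=g^*\text{ on the range of }A_j\},\qquad \mathcal H^*=\mathcal H_1^*\cap\dots\cap\mathcal H_m^*.$$

The design *identifies* $\mathcal G$ if $\mathcal H^*=\{g^*\}$ for every $g^*\in\mathcal G$. Predictors are compared as functions on $\mathbb R^l$.

**Units and signatures.** A *unit* is a point $\theta$ of a set $\Theta$ in a Euclidean space. We assume that the Zariski closure of $\Theta$ has dimension at most $p$, where $p\ge1$. This includes every semialgebraic set of dimension $p$. A *signature* is a ratio of real polynomials

$$f(\theta,a)=\frac{F(\theta,a)}{Q(\theta,a)},\qquad a\in\mathbb R^d,$$

with $Q(\theta,\cdot)\not\equiv0$ for each $\theta\in\Theta$. The variable $a$ describes an experiment. Two units are *equivalent* if they give the same rational function of $a$.

Let $S$ be a finite set of pairwise inequivalent units. We say that $a$ *exposes* $\theta\in S$ if $Q(\theta,a)\neq0$ and no other $\theta'\in S$ with $Q(\theta',a)\ne0$ has $f(\theta',a)=f(\theta,a)$. Otherwise, $a$ *hides* $\theta$ in $S$.

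Fix a countable field $\mathbb K\subset\mathbb R$ over which $F$, $Q$ and the Zariski closure of $\Theta$ are defined. Each unit then has transcendence degree at most $p$ over $\mathbb K$. A list of points is *generic* if all its coordinates are algebraically independent over $\mathbb K$. A list drawn from a density is generic with probability one.

**Partitions.** We view partitions of a finite set $G$ as random variables under the uniform distribution, with entropy $H$. We write $V\preceq W$ if $W$ refines $V$, and $(Y,W)$ for the common refinement. A *matching* is a set of disjoint pairs.

## 3 Results

Our main result bounds how often a unit can be hidden. The set $S$ may depend on the experiments.

**Theorem 1.** *Let $a_1,\dots,a_m$ be generic. For every set $S$ of $N\ge1$ pairwise inequivalent units,*

$$\frac1N\sum_{\theta\in S}\#\{j: a_j\text{ hides }\theta\text{ in }S\}\le16p\log N+5p .$$

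*In particular, if $m\ge16p\log(4k)$ and $N\le2k$, then some $a_j$ exposes some unit of $S$.*

(The proof is in Appendix A.1.)

The difference of two models of width $k$ has at most $2k$ units. In each application below, an exposed unit cannot be cancelled by the others, so the experiment tells the two models apart.

The proof uses three lemmas. Let $h_2$ be the binary entropy and let $\eta(e)=h_2(\min(e,\frac12))$, which is concave and nondecreasing on $[0,\infty)$. For a partition $X$ whose largest cell has mass $\pi$, define

$$\phi(X)=\eta(1-\pi).$$

Refining $X$ does not decrease $\phi(X)$. Let $\phi(X\mid W)$ be the average over the cells of $W$, weighted by mass, of $\phi$ of the restriction of $X$.

**Lemma 1.** *For partitions of a finite set $G$:*

1. $\phi(X)-\phi(X\mid W)\le H(X)-H(X\mid W)$. *In particular,* $\phi(X)\le H(X)$.
2. *If $V\preceq W\preceq Z$, then* $\phi(Z)-\phi(W)\le\phi(Z\mid V)-\phi(W\mid V)$.
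3. *If every pair of a matching $M$ is separated by both $Y$ and $W$, then* $\phi(Y)+\phi(W)-\phi(Y,W)\ge2|M|/|G|$.

(The proof is in Appendix A.2.)

For $Y\preceq Z$, define

$$\Psi(G;Z,Y)=|G|\big(H(Y)+H(Z)-\phi(Z)\big),$$

where both partitions are restricted to $G$. We set $\Psi=0$ if $G$ is empty.

**Lemma 2.** *The quantity $\Psi$ is nonnegative, and does not increase when $G$ is replaced by a subset. Suppose further that $V\preceq W\preceq Z$ and $V\preceq Y\preceq Z$. Let $M$ be a matching in $G$ whose pairs are separated by $W$ and by $Y$, but not by $V$. Then*

$$\Psi(G;Z,Y)\ge\Psi(G;W,V)+\sum_{B\in W}\Psi(B;Z,Y)+2|M|.$$

*Proof.* By Lemma 1(1), both $H(Y)$ and $H(Z)-\phi(Z)$ are nonnegative and do not increase under conditioning. Conditioning on membership in a subset gives the first claim.

For the second claim, move the $\Psi$ terms to the left and divide by $|G|$. By the chain rule, the left side becomes

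$$H(Y\mid V)-H(Y\mid W)+\phi(W)+\phi(Z\mid W)-\phi(Z).$$

Let $U=(Y,W)$, so that $\phi(U\mid W)=\phi(Y\mid W)$. The last expression is at least

$$\begin{aligned}
&\phi(Y\mid V)-\phi(U\mid W)+\phi(W)+\phi(Z\mid W)-\phi(Z)\\
&\quad\ge\phi(Y\mid V)+\phi(W)-\phi(U)\\
&\quad\ge\phi(Y\mid V)+\phi(W\mid V)-\phi(U\mid V)\\
&\quad\ge2|M|/|G|.
\end{aligned}$$

The four steps use Lemma 1: part 1 in each cell of $V$, part 2 for $W\preceq U\preceq Z$, part 2 for $V\preceq W\preceq U$, and part 3 in each cell of $V$. ∎

The next lemma explains why degrees play no role. For a nonzero polynomial $P\in\mathbb C[a]$, let $\tau(P)$ be the transcendence degree over $\mathbb K$ of the field generated by the ratios of its nonzero coefficients. Let $\mathbb L$ be the algebraically closed field of complex Puiseux series in $t$. Suppose that $\sigma:K\to\mathbb L$ is an embedding that fixes $\mathbb K$, where $K\subset\mathbb C$ contains the coefficients of $P$. Applying $\sigma$ to these coefficients, write

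$$\sigma P=t^{\nu(P)}\big(\overline P+\text{positive powers of }t\big),\qquad 0\ne\overline P\in\mathbb C[a].$$

**Lemma 3.** *For nonzero polynomials $P$ and $P'$:*

1. *$P$ vanishes on at most $\tau(P)$ points of any generic list.*
2. $\overline{PP'}=\overline P\,\overline{P'}$ *and* $\tau(\overline P)\le\tau(P)$.
3. *If $x\in K^d$, $P(x)=0$, and $\sigma x=y+(\text{positive powers of }t)$ with $y\in\mathbb C^d$, then $\overline P(y)=0$.*

(The proof is in Appendix A.3.)

We now return to networks. Let

$$\mathcal G_k=\Big\{x\mapsto\sum_{i=1}^k w_i\max(0,v_i^Tx+\beta_i)\ :\ w_i,\beta_i\in\mathbb R,\ v_i\in\mathbb R^l\Big\}.$$

**Theorem 2.** *Any $\lceil16\,l\log(4k)\rceil$ generic affine lines have the following property: two networks in $\mathcal G_k$ that agree on these lines are equal. Consequently, if all $r_j\ge2$ and $R\ge48\,l\log(4k)$, then almost every design identifies $\mathcal G_k$.*

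(The proof is in Appendix A.4.)

No choice of experiments improves on this by more than a constant factor.

**Theorem 3.** *If all $r_j<l$ and $R\le\frac l2\log(2k)$, then no design identifies $\mathcal G_k$. This remains true for networks without biases and with all $w_i\ge0$.*

(The proof is in Appendix A.5.)

Thus $\Theta(\frac lr\log(2k))$ experiments of rank $2\le r<l$ are necessary and sufficient. It also follows that the order $p\log N$ in Theorem 1 cannot be improved. If setting up an experiment of rank $r$ costs $c(r)$, the cheapest identifying design with such ranks costs

$$\Theta\Big(l\log(2k)\min_{2\le r<l}\frac{c(r)}r\Big).$$

The condition $r_j\ge2$ is needed. A rank-one experiment reveals only two numbers $g(\pm A_j)$ about a network without biases. With $m<k$ such experiments, some nontrivial combination of $2k$ linearly independent neurons vanishes on all of them. The dependence on the width therefore drops from at least linear to logarithmic between ranks one and two.

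## 4 Examples

Here we apply Theorem 1 to other models. In the first two subsections, the points $a$ are the $R$ columns of the design, so experiments of rank one are allowed. Table 1 collects the bounds.

**Table 1: Total Rank at Which Almost Every Design Identifies the Model**

| Model of width $k$ | Sufficient total rank |
|---|---|
| ReLU networks (all $r_j\ge2$) | $48\,l\log(4k)$ |
| Tanh networks with $s$-sparse neurons | $16\,s\log(4k)$ |
| Tanh networks with neurons in a $p$-dimensional set | $16\,p\log(4k)$ |
| The same, by minimum norm among all widths | $96\,p\log(4k)$ |
| Gaussian kernels from a $p$-dimensional family | $16\,p\log(4k)$ |

### 4.1 Two-Layer Networks with Structured Neurons

Let $g(x)=\sum_iw_i\tanh(v_i^Tx)$, with $v_i\in\Theta\subset\mathbb R^l\setminus\{0\}$. Take $f(v,a)=1/(v^Ta)^2$, so that two neurons are equivalent exactly when they agree up to sign. The functions $\zeta\mapsto\tanh(c\zeta)$ with distinct $c>0$ are linearly independent, since the largest $c$ gives the complex pole nearest the origin.

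Write the difference of two distinct networks with inequivalent neurons and nonzero weights. If $a$ exposes one of these neurons, the difference does not vanish on $\mathbb Ra$. Hence $R\ge16p\log(4k)$ suffices.

For $s$-sparse neurons we have $p=s$, and the bound does not depend on $l$. Its order is optimal when all $r_j<s$ (Appendix A.5). The columns may also be structured. For instance, the same argument applies to columns $(1,a,\dots,a^{l-1})$ controlled by a single generic scalar $a$.

The network class of Guo et al. bounds $\|w\|_1$ and leaves the width free. Let $\|g\|$ be the value of $\|w\|_1$ after equivalent neurons are merged.

**Theorem 4.** *Let $\mathcal G$ contain the tanh networks of all finite widths with neurons in $\Theta$. If $R\ge96p\log(4k)$, then for almost every design, every $g^*$ of width at most $k$ is the unique minimizer of $\|g\|$ over $\mathcal H^*$.*

(The proof is in Appendix A.6.)

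### 4.2 Kernel Methods

Let $g(x)=\sum_iw_i\exp(-(x-\mu_i)^T\Lambda_i(x-\mu_i))$, with unknown $(\mu_i,\Lambda_i)\in\Theta$ and $\Lambda_i\succ0$. On the line $x=\zeta a$, a unit is a nonzero multiple of $\exp(-\zeta^2a^T\Lambda a+2\zeta a^T\Lambda\mu)$. Such functions with distinct exponents are linearly independent, as one sees by letting $\zeta\to\infty$.

Take $f=a^T\Lambda a+a^T\Lambda\mu$. This polynomial in $a$ determines $(\mu,\Lambda)$, and an exposed unit has an exponent shared by no other unit. Thus $R\ge16p\log(4k)$ suffices.

### 4.3 Gaussian Mixtures

The same argument, with $f=a^T\Sigma a+a^T\mu$, applies to one-dimensional marginals of Gaussian mixtures. Two mixtures of at most $k$ nondegenerate components from a $p$-dimensional algebraic family are equal if their marginals agree in $\lceil16p\log(4k)\rceil$ generic directions. For comparison, the Cramér–Wold theorem for mixtures of Fraiman, Moreno and Ransford (2024) uses a number of directions linear in $k$.

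## 5 Concluding Remarks

Our results concern identifiability from expected losses. They do not bound the sampling budget needed for a given accuracy away from the observed subspaces. They also require generic designs, and do not cover the random sign matrices simulated by Guo et al. For fixed $l$ there are finitely many sign matrices with fewer than $l$ columns, so by Theorem 3 they cannot identify every width. It would be interesting to find the width at which they stop behaving generically.

Theorem 2 does not extend to three layers, since the network $\max(0,\varepsilon-\|x-x_0\|_1)$ can be made to vanish on any finite union of proper subspaces. We do not know whether Theorem 1 extends to analytic signatures.

## Appendix A: Detailed Proofs

### A.1 Proof of Theorem 1

**Reduction to matchings.** By Lemma 3(1), each $\theta$ has $Q(\theta,a_j)=0$ for at most $p$ values of $j$. It remains to count the units that are hidden because they share a signature value.

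Let $\Omega$ consist of two copies of each unit of $S$. For each $j$, group the units with $Q(\theta,a_j)\ne0$ by their signature value. Order each group of size at least two cyclically, and pair the first copy of each unit with the second copy of the next. This gives a matching $M_j$ in $\Omega$, whose size is the number of units that share a value at $a_j$. It suffices to prove

$$\sum_{j=1}^m|M_j|\le16pN\log N+4pN.\tag{1}$$

Choose *test points* $b_1,\dots,b_{4p}\in\mathbb R^d$ so that the list $a_1,\dots,a_m,b_1,\dots,b_{4p}$ is generic.

**Blocks.** Suppose we are given nonzero polynomials $Q_u\in\mathbb C[a]$ for $u\in\Omega$. Put

$$G_i=\{u\in\Omega:Q_u(b_i)\neq0\}.$$

A *block* is a set $B\subseteq\Omega$ together with polynomials $P_{uv}\in\mathbb C[a]$, for $u,v\in B$, such that

$$Q_wP_{uv}+Q_uP_{vw}=Q_vP_{uw}\qquad(u,v,w\in B).\tag{2}$$

Equivalently, the ratios $\Delta_{uv}=P_{uv}/(Q_uQ_v)$ satisfy $\Delta_{uv}+\Delta_{vw}=\Delta_{uw}$. Hence the relation $P_{uv}\equiv0$ defines a partition $Z$ of $B$. Likewise, the relation $P_{uv}(b_i)=0$ defines a partition $Y_i$ of $B\cap G_i$, and $Y_i\preceq Z$ on that set. The *potential* of the block is

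$$\sum_{i=1}^{4p}\Psi(B\cap G_i;Z,Y_i).$$

**States.** A *state of order $n$* consists of polynomials $Q_u$ with $\tau(Q_u)\le p$, and a finite list of blocks for these same $Q_u$. The blocks may overlap. In addition, for each $j\le n$, every pair $\{u,v\}\in M_j$ is assigned to a block that contains it and in which

$$P_{uv}\not\equiv0,\qquad P_{uv}(a_j)=0,\qquad\tau(Q_uQ_vP_{uv})\le2p.\tag{3}$$

The potential of a state is the sum of the potentials of its blocks.

For the initial state, let $\theta_u$ be the unit of which $u$ is a copy. Take $Q_u=Q(\theta_u,\cdot)$ and the single block $\Omega$, with

$$P_{uv}=F(\theta_u,\cdot)\,Q_v-F(\theta_v,\cdot)\,Q_u.$$

This is a state of order $m$, since one unit has transcendence degree at most $p$ and two units have at most $2p$. Its partitions have at most $N$ cells, so its potential is at most

$$4p\cdot2N\cdot2\log N=16pN\log N.$$

We now turn a state of order $n\ge1$ into a state of order $n-1$.

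**Moving one experiment to a test point.** By (3) and Lemma 3(1), for each pair in $M_n$ the product $Q_uQ_vP_{uv}$ vanishes on at most half of the test points. Hence there are an index $i_0$ and a set $M\subseteq M_n$ with $|M|\ge|M_n|/2$ such that

$$(Q_uQ_vP_{uv})(b_{i_0})\ne0\qquad\text{for all }\{u,v\}\in M.\tag{4}$$

Let $\sigma$ fix $\mathbb K$, the test points and $a_1,\dots,a_{n-1}$, and let

$$\sigma(a_n)=b_{i_0}+t\,a_n.$$

The images of the coordinates are algebraically independent over $\mathbb K$, as one sees by setting $t=1$ in a relation among them. Thus $\sigma$ is an embedding into $\mathbb L$ of the field that these coordinates generate over $\mathbb K$. Since $\mathbb L$ is algebraically closed and uncountable, $\sigma$ extends to the field obtained by adjoining all coefficients in the current state. We use this one embedding for all blocks.

The new denominators are the polynomials $\overline{Q_u}$. By Lemma 3, we have $\tau(\overline{Q_u})\le p$, and the new sets $G_i'=\{u:\overline{Q_u}(b_i)\ne0\}$ satisfy $G_i'\subseteq G_i$.

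**Splitting a block.** Consider an old block $B$. If all its $P_{uv}$ are zero, discard it. Otherwise, put

$$\nu_{uv}=\nu(P_{uv})-\nu(Q_u)-\nu(Q_v),$$

with $\nu(0)=\infty$, and let $\gamma=\min_{u,v\in B}\nu_{uv}$. Define

$$P'_{uv}=\begin{cases}\overline{P_{uv}}&\text{if }\nu_{uv}=\gamma,\\0&\text{otherwise.}\end{cases}$$

Apply $\sigma$ to (2) and take the coefficient of $t^{\gamma+\nu(Q_u)+\nu(Q_v)+\nu(Q_w)}$. This shows that $B$, with the polynomials $P'_{uv}$, is a block for the new denominators. Add it to the new state.

Denote its partitions by $W$ (of $B$) and $V_i$ (of $B\cap G'_i$). The partition $W$ has at least two cells, and $W\preceq Z$. By Lemma 3(3), $P_{uv}(b_i)=0$ implies $P'_{uv}(b_i)=0$. Therefore $V_i\preceq Y_i$, as well as $V_i\preceq W$, on $B\cap G_i'$.

Now repeat this procedure on each cell of $W$, using the old polynomials restricted to that cell. The sets get strictly smaller, so the procedure ends.

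Every pair of the old block with $P_{uv}\not\equiv0$ receives the polynomial $\overline{P_{uv}}$ in exactly one of the resulting new blocks. If the pair was assigned to the old block, reassign it to this new one. For $j<n$, Lemma 3 shows that (3) still holds. We have thus obtained a state of order $n-1$.

**The decrease in potential.** First replace each $G_i$ by $G_i'$ in the old potential. By Lemma 2, this does not increase it. Then, at every split of a set $B$ and for every $i$, apply Lemma 2 on $B\cap G_i'$ with the partitions $Z,Y_i,W,V_i$. The first term on the right side of that lemma is the $i$-th term in the potential of the new block. The sum over cells is passed on to the subsequent splits.

For $i\ne i_0$, use the empty matching. For $i=i_0$, use the pairs of $M$ that lie in $G'_{i_0}$ and are reassigned at this split. Such a pair is separated by $W$ by construction, and by $Y_{i_0}$ by (4). It is not separated by $V_{i_0}$, because $P_{uv}(a_n)=0$ and Lemma 3(3) give $\overline{P_{uv}}(b_{i_0})=0$.

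By (4), all pairs of $M$ lie in $G_{i_0}$. Since $M$ is a matching, at most $|G_{i_0}\setminus G'_{i_0}|$ of them fail to lie in $G'_{i_0}$. The potential therefore decreases by at least

$$2\big(|M|-|G_{i_0}\setminus G_{i_0}'|\big)\ge|M_n|-2\sum_{i=1}^{4p}|G_i\setminus G_i'|.\tag{5}$$

**Summation.** Sum (5) over $n=m,\dots,1$. The final potential is nonnegative. The sets $G_i$ only shrink, and by Lemma 3(1) each $u$ is missing from at most $p$ of them in the final state. Thus the total number of removals is at most $p|\Omega|=2pN$. This proves (1).

The last statement of the theorem follows from $16p\log(2k)+5p<16p\log(4k)$. ∎

### A.2 Proof of Lemma 1

**Part 1.** We must show that $\phi(X)\le I(X;W)+\phi(X\mid W)$.

Suppose that $X$ has a cell of mass greater than $\frac12$, and let $E$ be its indicator. On binary variables, $\phi$ equals $H$. Hence

$$\phi(X)=H(E)=I(E;W)+\phi(E\mid W)\le I(X;W)+\phi(X\mid W).$$

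Otherwise, $\phi(X)=1$. Let $\mu$ be the law of $X$, and let $\mu_B$ be its law on a cell $B$ of $W$. If $\mu_B$ has an atom of mass $\pi>\frac12$, that atom has mass at most $\frac12$ under $\mu$. Data processing then gives

$$\mathrm{KL}(\mu_B\|\mu)\ge1-h_2(\pi)=1-\phi(\mu_B).$$

If $\mu_B$ has no such atom, then $\phi(\mu_B)=1$, and again $\mathrm{KL}(\mu_B\|\mu)\ge1-\phi(\mu_B)$. Averaging over $B$ proves the claim. Taking $W=X$ gives $\phi(X)\le H(X)$.

**Part 2.** The function $\psi(x)=\eta(1-x)$ is concave and nonincreasing. Let $w$ be the mass of a largest cell of $W$. Let $b$ be the mass of the cell of $V$ that contains it, and let $c\le w$ be the largest mass of a cell of $Z$ inside that cell of $V$. Then

$$\phi(Z)-\phi(W)\le\psi(c)-\psi(w)=\int_c^w-\psi'(x)\,dx\le\int_c^w-\psi'(x/b)\,dx=b\big(\psi(c/b)-\psi(w/b)\big).$$

The last expression is the contribution of this cell of $V$ to $\phi(Z\mid V)-\phi(W\mid V)$. Every other cell contributes a nonnegative amount.

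**Part 3.** Let $e$ and $e'$ be the masses outside a largest cell of $Y$ and of $W$, each truncated at $\frac12$. By symmetry, assume that $e\le e'$. Each pair has an element outside that largest cell of $Y$, and $|M|\le|G|/2$. Hence $|M|\le e|G|$.

We also have $\phi(Y,W)\le\eta(e+e')$. This is trivial if $e'=\frac12$, and otherwise follows by intersecting the two largest cells. By concavity,

$$\phi(Y)+\phi(W)-\phi(Y,W)\ge\eta(e)+\eta(e')-\eta(e+e')\ge2\eta(e)-\eta(2e).$$

It remains to show that the right side is at least $2e$. For $e\le\frac14$, apply subadditivity of entropy to the indicators of two disjoint events of probability $e$. This gives $2h_2(e)\ge h_2(2e)+2e$. On $[\frac14,\frac12]$, the function $2h_2(e)-1-2e$ is concave and is nonnegative at both endpoints. ∎

### A.3 Proof of Lemma 3

For part 1, scale $P$ so that one coefficient is 1. Its coefficients then generate a field of transcendence degree $\tau(P)$ over $\mathbb K$. Adjoining a zero of $P$ adds at most $d-1$ to this degree. If $n$ points of a generic list are zeros, then $nd\le\tau(P)+n(d-1)$, that is, $n\le\tau(P)$. This is the usual dimension count.

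For part 2, leading terms multiply because $\mathbb C[a]$ has no zero divisors. Next, divide $P$ by a coefficient whose image under $\sigma$ has the least order. This changes $\overline P$ only by a scalar. The coefficients of $\overline P$ are now the constant terms of the images of the coefficients of $P$, and these images contain no negative powers of $t$. Every polynomial relation over $\mathbb K$ among the coefficients of $P$ therefore also holds among those of $\overline P$. Hence $\tau(\overline P)\le\tau(P)$.

For part 3, take the constant term of $t^{-\nu(P)}(\sigma P)(\sigma x)=0$. ∎

### A.4 Proof of Theorem 2

We detect neurons through their kinks along lines, as is done in model extraction (Carlini et al., 2020). Let $\Theta=\{(v,\beta):\|v\|_2=1\}$, which has dimension $p=l$. Describe the line $\{c+\zeta e:\zeta\in\mathbb R\}$ by $a=(c,e)$, and take

$$f\big((v,\beta),(c,e)\big)=-\frac{v^Tc+\beta}{v^Te}.$$

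Two units are equivalent exactly when they define the same hyperplane.

Since $\max(0,z)=(z+|z|)/2$, the difference of two networks in $\mathcal G_k$ can be written as

$$D(x)=L(x)+\sum_{i=1}^Nw_i\,|v_i^Tx+\beta_i|.$$

Here $L$ is affine, $N\le2k$, all $w_i\neq0$, and the units $(v_i,\beta_i)\in\Theta$ are pairwise inequivalent. Suppose that $D$ vanishes on all the lines.

If $N\ge1$, Theorem 1 gives a line $a$ that exposes some unit $i$. Along this line, the $i$-th term has a kink at $\zeta=f((v_i,\beta_i),a)$. Every other term of the sum is either constant along the line or has its kink elsewhere. Thus the restriction of $D$ is not differentiable at that point, a contradiction.

Hence $N=0$. The affine function $L$ then vanishes at the base points $c$ of at least $l+1$ generic lines, so $D=0$.

Finally, pair the columns of each $A_j$ as $(c,e)$. This gives $\lfloor r_j/2\rfloor\ge r_j/3$ lines in the range of $A_j$. For almost every design, we obtain at least $R/3\ge16\,l\log(4k)$ generic lines. ∎

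### A.5 Proof of Theorem 3

We adapt the cube construction of Lorentz (1949), grouping the experiments as Dym et al. (2025) group directions.

Start with each experiment in its own group. Merge two groups whenever their total rank is less than $l$, until no merge is possible. Let $n$ be the final number of groups. If $n\ge2$, any two groups have total rank at least $l$, so $R\ge nl/2$. In all cases, $n\le\log(2k)$.

For each group $i$, choose $u_i\ne0$ orthogonal to all its columns. Choose $x_0$ with $u_i^Tx_0\ne0$ for every $i$, and rescale the $u_i$ so that $u_i^Tx_0=2^i$. For $I\subseteq\{1,\dots,n\}$, put $u_I=\sum_{i\in I}u_i$. The numbers $u_I^Tx_0$ are distinct. Let $v_0$ be a unit vector orthogonal to $x_0$, and define

$$D_\varepsilon(x)=\sum_I(-1)^{|I|}\max\big(0,(v_0+\varepsilon u_I)^Tx\big).$$

On an experiment in group $i$, the terms for $I$ and $I\triangle\{i\}$ cancel. Thus $D_\varepsilon$ vanishes on every experiment. On the other hand,

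$$\lim_{\varepsilon\to0}D_\varepsilon(v_0+\zeta x_0/\varepsilon)=\sum_I(-1)^{|I|}\max(0,1+\zeta\,u_I^Tx_0).$$

The terms with $I\ne\emptyset$ have distinct kinks, so the limit is not identically zero. Hence $D_\varepsilon\not\equiv0$ for small $\varepsilon>0$. The even and odd subsets then give two different networks of width $2^{n-1}\le k$, with unit outer weights and no biases, that agree on all experiments. ∎

For $s$-sparse tanh networks, suppose that all $r_j<s$ and $R\le\frac s2\log(2k)$. Carry out the same grouping with $s$ in place of $l$, and choose each $u_i$ supported on the first $s$ coordinates. The function $\sum_I(-1)^{|I|}\tanh(u_I^Tx)$ vanishes on all experiments. By the linear independence noted in Section 4.1, it does not vanish on $\mathbb Rx_0$.

### A.6 Proof of Theorem 4

We combine Theorem 1 with the expander argument of Berinde et al. (2008). Put $\lambda=16p\log(2k)+5p$, so that $R>6\lambda$.

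Suppose that $g\in\mathcal H^*$, $g\ne g^*$ and $\|g\|\le\|g^*\|$. Write $g-g^*$ with inequivalent neurons and nonzero weights $w$. By the triangle inequality, the neurons of $g^*$ carry at least half of $\|w\|_1$. Sort the neurons by decreasing absolute weight, and split them into consecutive sets $T_0,T_1,\dots$ of size $k$, the last possibly smaller. Then $\|w\|_1\le2\|w_{T_0}\|_1$.

For a column $a$, call a neuron $v\in T_0$ *late* if $v^Ta=0$ or an earlier neuron has the same value of $|v^Ta|$. Let $L(a)$ be the total absolute weight of the late neurons. Let $E(a)$ be the total absolute weight of the neurons outside $T_0$ that share a nonzero value of $|v^Ta|$ with a neuron of $T_0$.

The function $g-g^*$ vanishes on $\mathbb Ra$. Hence the absolute weight of a neuron in $T_0$ that is not late is at most the total absolute weight of the other neurons with its value. The neurons of $T_0$ that are not late have distinct values, so

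$$\|w_{T_0}\|_1\le2L(a)+E(a).\tag{6}$$

Apply Theorem 1 to the first $n\le|T_0|$ neurons. Over all columns, they are late at most $\lambda n$ times. Since the absolute weights are nonincreasing, summation by parts gives $\sum_aL(a)\le\lambda\|w_{T_0}\|_1$.

Next, apply Theorem 1 to $T_0\cup T_i$ for $i\ge1$. The neurons of $T_i$ contribute to $\sum_aE(a)$ at most $2k\lambda$ times, and each has absolute weight at most $\|w_{T_{i-1}}\|_1/k$. Hence $\sum_aE(a)\le2\lambda\|w\|_1$.

Summing (6) over the $R$ columns gives $R\|w_{T_0}\|_1\le6\lambda\|w_{T_0}\|_1$, which contradicts $R>6\lambda$. ∎
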